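# The k-cosine measure at and near the minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract** A positive $k$-spanning set for $\mathbb R^n$ remains a positive spanning set when any $k-1$ of its vectors are lost. It has at least $n+2k-1$ vectors, and its quality is measured by the $k$-cosine measure. For $k=1$ the largest value at this minimal size is known to be $1/n$. We find the largest value for $k=2$ in every dimension $n\ge2$. It is asymptotic to $2\pi^2/n^3$, and a weighted harmonic frame is the only maximizer. For $k\ge3$ we find the exact maximum and the unique maximizer among cyclic sets, which are the minimal sets with the combinatorial type of Gale's construction. For every $k$, the $k$-cosine measure at the minimal size is $O(1/(n+k))$. In contrast, $1+\varepsilon$ times the minimal size suffices to reach $c(\varepsilon)/\sqrt n$, uniformly in $n$ and $k$. This order is best possible at that size.

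**Keywords** Positive $k$-spanning set · Cosine measure · Multiple covering · Total positivity

## 1 Introduction

Positive spanning sets go back to Davis [1]. They supply the poll directions of direct search methods, whose complexity bounds depend on the size and the cosine measure of the set [2]. Nævdal [12] proved that $n+1$ vectors in $\mathbb R^n$ have cosine measure at most $1/n$, with equality only for the regular simplex. He also proved the sharp bound $1/\sqrt n$ for maximal positive bases, which Ivanov [9] has extended to all sets of $2n$ vectors. Structured positive bases of intermediate size are treated in [8].

A positive basis loses its guarantee as soon as one function evaluation fails or arrives late. Positive $k$-spanning sets, studied by Marcus [11], tolerate $k-1$ such failures. Their smallest possible size is $n+2k-1$, attained by a construction of Gale [3]. Hare, Jarry-Bolduc, Kerleau and Royer [7] introduced the $k$-cosine measure and obtained guarantees for it by combining $k$ copies of a positive basis, which takes at least $k(n+1)$ vectors. This leaves two questions. What replaces the regular simplex at the size $n+2k-1$? How many vectors are needed to keep a measure of order $1/\sqrt n$?

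This paper answers the first question completely for $k=2$. With $m=n+3$, the maximal 2-cosine measure is
$$\left(1+\frac{m\cos(2\pi/m)}{1-\cos(2\pi/m)}\right)^{-1}.$$
This determines the best double covering of the sphere by $n+3$ equal caps, the least number of caps smaller than a hemisphere that can cover it twice. For $k\ge3$ we solve the same problem among cyclic sets, defined below.

The second question is answered for all $n$ and $k$: for each $\varepsilon>0$, at most $(1+\varepsilon)(n+2k-1)$ vectors are needed, with a constant that depends only on $\varepsilon$. Each tolerated failure thus costs about two more vectors.

We now give the definitions. Throughout, $n\ge2$, and $D=(\mathbf v_1,\dots,\mathbf v_m)$ is a family of unit vectors in $\mathbb R^n$, with repetitions allowed. It is a *positive $k$-spanning set* if it positively spans $\mathbb R^n$ after the removal of any $k-1$ members. Its *$k$-cosine measure* is
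$$\operatorname{cm}_k(D)=\min_{\|\mathbf u\|=1}\ \max_{|T|=k}\ \min_{j\in T}\mathbf u^T\mathbf v_j ,$$
the worst case value of the $k$th largest cosine. Thus $D$ is a positive $k$-spanning set exactly when $\operatorname{cm}_k(D)>0$. Equivalently, for every $\mathbf u\ne\mathbf 0$, at least $k$ of the numbers $\mathbf u^T\mathbf v_j$ are positive and at least $k$ are negative. We call such a set *minimal* if $m=n+2k-1$.

A family of $m=n+2k-1$ vectors is *cyclic* if it can be numbered so that all $n\times n$ minors of
$$\mathbf W=\big(-\mathbf v_1,\ \mathbf v_2,\ \dots,\ (-1)^m\mathbf v_m\big)$$
are nonzero and have the same sign. This class contains Gale's sets, obtained by normalizing $(-1)^j(1,t_j,\dots,t_j^{n-1})^T$ with $t_1<\dots<t_m$. It also contains their analogues for any Chebyshev system.

Section 2 collects the facts needed about minimal sets and totally positive matrices. Section 3 contains the main results, and Section 4 lists what remains open.

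## 2 Some background about minimal sets and total positivity

In this section $m=n+2k-1$. For an $n$-element index set $I$ with linearly independent vectors, let $\mathbf x_I$ be the solution of
$$\mathbf v_j^T\mathbf x_I=1\qquad(j\in I).$$
Up to scaling, these are the equal-angle vectors of [12, Lemma 1], which are also used in [6]. At the minimal size, every one of them bounds the measure.

**Lemma 1** *Let $D$ be a minimal positive $k$-spanning set. Then any $n$ of its vectors are linearly independent, and*
$$\operatorname{cm}_k(D)=1\big/\max_I\|\mathbf x_I\|.$$

*Proof* Suppose that $\mathbf u\neq\mathbf 0$ is orthogonal to $n$ of the vectors. The other $2k-1$ cannot give $k$ positive and $k$ negative products with $\mathbf u$. This proves the first claim.

Among the numbers $\mathbf v_j^T\mathbf x_I$, at least $n$ equal one and at least $k$ are negative. At most $k-1$ of them exceed one, so $\operatorname{cm}_k(D)\le1/\|\mathbf x_I\|$.

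Conversely, let the unit vector $\mathbf u$ attain $\kappa=\operatorname{cm}_k(D)$, and let $T$ index the $k-1$ largest cosines. The polyhedron $\{\mathbf x:\mathbf v_j^T\mathbf x\le1,\ j\notin T\}$ is bounded and contains $\mathbf u/\kappa$. It therefore has a vertex of norm at least $1/\kappa$, and every vertex is some $\mathbf x_I$. $\square$

Now let $D$ be cyclic, numbered as in the definition. Let $\Delta(I)$ be the absolute value of the minor of $\mathbf W$ on the columns $I$. Expanding determinants gives two sign rules.

**(A)** Any $n+1$ of the vectors satisfy a linear relation, unique up to scaling, with all coefficients nonzero. Two coefficients have the same sign exactly when an even number of omitted indices lie between them.

**(B)** If $\mathbf u\ne\mathbf0$ is orthogonal to the $n-1$ vectors indexed by $L$, then for $j\notin L$ the sign of $\mathbf u^T\mathbf v_j$ is $\pm(-1)^{j+|\{l\in L:\,l<j\}|}$. The first sign does not depend on $j$.

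We regard the indices as lying on a cycle of length $m$. The number of omitted indices in (A) is $2k-2$, so they can be counted along either arc. The cyclic intervals of length $n$ are
$$I_i=\{i+k,\dots,i+m-k\}\pmod m ,$$
and we write $\mathbf x_i=\mathbf x_{I_i}$.

**Lemma 2** *A cyclic set $D$ is a minimal positive $k$-spanning set, and $\operatorname{cm}_k(D)=1/\max_i\|\mathbf x_i\|$.*

*Proof* Suppose that $T=\{j:\mathbf u^T\mathbf v_j>0\}$ has at most $k-1$ elements. Build a set $O$ in $k-1$ steps. In each step add an index outside $O$, taken from $T$ if possible, together with the next index on the cycle that is outside $O$. Then $T\subseteq O$, $|O|=2k-2$, and all cyclic runs of $O$ have even length. By (A), the $n+1$ vectors outside $O$ satisfy a relation with positive coefficients. Their products with $\mathbf u$ are nonpositive, so they all vanish and $\mathbf u=\mathbf0$. This proves the first claim.

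Let $\mathbf x$ have the largest norm among the points $\mathbf x_I$, and put $Z=\{j:\mathbf v_j^T\mathbf x=1\}$. By Lemma 1 it suffices to show that $Z$ is a cyclic interval, since it then contains some $I_i$.

If it is not, choose $l,l'\in Z$ so that both arcs between them contain indices outside $Z$. Choose $L_0\subseteq Z\setminus\{l,l'\}$ with $n-2$ elements. Let $\mathbf u$ and $\mathbf u'$ be nonzero normals to the vectors indexed by $L_0\cup\{l\}$ and $L_0\cup\{l'\}$. By (B), the product $(\mathbf u^T\mathbf v_j)(\mathbf u'^T\mathbf v_j)$, $j\notin Z$, has opposite signs on the two arcs. Hence for one of the normals, say $\mathbf u$, the numbers
$$\tau_j=\frac{1-\mathbf v_j^T\mathbf x}{\mathbf v_j^T\mathbf u}\qquad(j\notin Z)$$
take both signs. But $\mathbf x+\tau_j\mathbf u=\mathbf x_{L_0\cup\{l,j\}}$. Thus $\mathbf x$ lies strictly between two of the points $\mathbf x_I$, which contradicts the maximality of its norm. $\square$

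We also need a standard parametrization of matrices with positive maximal minors. Take a grid with $n$ rows and $m-n$ columns, with edges directed west and south. Attach sources $1,\dots,n$ to the east ends of the rows, from north to south. Attach sinks $n+1,\dots,m$ to the south ends of the columns, from east to west. Give the vertical edges weight one, and give the horizontal edge entering the node $p$ weight $e^{y_p}$.

The following is due to Postnikov [13]; see also [14]. There is an $n\times m$ matrix $\mathbf W(\mathbf y)$, polynomial in the weights, with these properties.

- Its minor on the columns $I$ is the sum of the weights of all families of vertex-disjoint paths from the sources outside $I$ to the sinks in $I$. The weight of a family is the product of its edge weights.
- Every $n\times m$ matrix with positive maximal minors whose first $n$ columns form the identity equals $\mathbf W(\mathbf y)$ for some $\mathbf y\in\mathbb R^{n(m-n)}$.

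**Lemma 3** *For the matrix $\mathbf W(\mathbf y)$, every ratio $\Delta(I)/\Delta(I_i)$ is a finite sum of exponentials of linear functions of $\mathbf y$.*

*Proof* It suffices to show that a cyclic interval has only one path family. For $\{1,\dots,n\}$ the family is empty. Any other cyclic interval of length $n$ uses consecutive sources and consecutive sinks, and it uses the sink $n+1$ or the source $n$.

Follow the paths column by column from the east. They enter in consecutive rows, so only the southernmost path can turn. If columns with unused sinks come first, this path is in the last row and cannot turn in them. In each column with a used sink, the southernmost remaining path must run down to that sink, since no other path can reach it. The family is therefore forced. $\square$

## 3 Results

We begin with the optimal set. For $m=n+2k-1$ and integers $f$, put
$$P(f)=\prod_{l=1}^{k-1}\left(\frac{\sin^2(\pi f/m)}{\sin^2(\pi l/m)}-1\right),\qquad R=R_{n,k}=\sum_{f=k}^{m-k}P(f).$$
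The function $P$ is even and $m$-periodic. It satisfies $P(0)=(-1)^{k-1}$, vanishes for $0<|f|<k$, and is positive at the $n$ points $k,\dots,m-k$. Hence the circulant matrix with entries
$$G_{ij}=\frac1R\sum_{f=k}^{m-k}P(f)\cos\frac{2\pi f(i-j)}m \tag{1}$$
is positive semidefinite of rank $n$ and has unit diagonal. It is the Gram matrix of $m$ unit vectors $\mathbf h_1,\dots,\mathbf h_m\in\mathbb R^n$, which we call the *harmonic set* $H_{n,k}$. For $k=1$ we get $R=n$ and the regular simplex.

**Theorem 1** *Let $n\ge2$ and $k\ge1$.*

1. *The set $H_{n,k}$ is cyclic, and $\operatorname{cm}_k(H_{n,k})=1/R_{n,k}$.*
2. *Every cyclic set $D$ of $n+2k-1$ unit vectors has $\operatorname{cm}_k(D)\le1/R_{n,k}$.*
3. *Equality in part 2 holds only for $H_{n,k}$, up to an orthogonal map and renumbering.*

As in [12], the proof estimates the norm of an equal-angle vector by a single inner product. We then show that the sum of these inner products is convex in the coordinates $\mathbf y$. Convexity of positive Laurent polynomials in logarithmic coordinates is a familiar tool, used for instance in [4]. The subspace underlying $H_{n,k}$ is, up to alternating signs, the cyclically symmetric point of the positive Grassmannian studied by Karp [10].

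*Proof* We first prove part 1. Let $\omega$ be the primitive $m$th root of unity with argument $2\pi/m$. The complexified row space of $(\mathbf h_1,\dots,\mathbf h_m)$ is spanned by the sequences $(\omega^{fj})_j$, $k\le f\le m-k$. Since $k+(n-1)/2=m/2$, Vandermonde's formula shows that the minor on $j_1<\dots<j_n$ is a fixed nonzero multiple of
$$(-1)^{j_1+\dots+j_n}\prod_{a<b}\sin\frac{\pi(j_b-j_a)}m .$$
Thus $H_{n,k}$ is cyclic.

The space $N$ of linear relations among the $\mathbf h_j$ consists of the real sequences in the span of $(\omega^{gj})_j$, $|g|<k$. The sequence $P$ and its translates belong to $N$, so
$$\mathbf h_i=(-1)^k\sum_{j\in I_i}P(j-i)\,\mathbf h_j. \tag{2}$$
Since $P\in N$, we also have $\sum_{f=0}^{m-1}P(f)\omega^{f(j-i)}=0$ for $j\in I_i$. By (1), this says that
$$\mathbf h_i^T\mathbf h_j=(-1)^k/R\qquad(j\in I_i). \tag{3}$$
Hence $\mathbf x_i=(-1)^kR\,\mathbf h_i$ for the harmonic set, and Lemma 2 gives part 1.

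Proof of part 2: For a cyclic set $D$, write $\mathbf v_i=\sum_jc_{ij}\mathbf v_j$ with $c_{ij}=0$ for $j\notin I_i$. There are $k-1$ omitted indices between $i$ and $I_i$ on either side. Rule (A) and Cramer's rule therefore give
$$(-1)^kc_{ij}=\frac{\Delta\big((I_i\setminus\{j\})\cup\{i\}\big)}{\Delta(I_i)}\qquad(j\in I_i). \tag{4}$$
Define
$$S=(-1)^k\sum_{i,j}c_{ij}=(-1)^k\sum_i\mathbf v_i^T\mathbf x_i .$$
The Cauchy–Schwarz inequality and Lemma 2 give
$$S\le\sum_i\|\mathbf x_i\|\le\frac m{\operatorname{cm}_k(D)}. \tag{5}$$
For the harmonic set, $S=mR$. We show that this is the minimum of $S$.

The definition of $S$ and formula (4) make sense for cyclic families with arbitrary lengths. They are unchanged when one invertible linear map is applied to all the vectors. Multiplying $\mathbf W$ by the inverse of its first $n$ columns, we may therefore regard $S$ as a function of $\mathbf y\in\mathbb R^{n(m-n)}$. By (4) and Lemma 3, this function is convex.

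It remains to check that the harmonic set is a critical point. Let the $\mathbf v_j$ vary freely, with velocities $\dot{\mathbf v}_j$. Differentiating $\mathbf v_j^T\mathbf x_i=1$ for $j\in I_i$ gives $\mathbf v_i^T\dot{\mathbf x}_i=-\sum_jc_{ij}\dot{\mathbf v}_j^T\mathbf x_i$. Thus
$$\dot S=(-1)^k\sum_i\mathbf x_i^T\Big(\dot{\mathbf v}_i-\sum_jc_{ij}\dot{\mathbf v}_j\Big).$$
At the harmonic set we have $\mathbf x_i=(-1)^kR\,\mathbf h_i$, and $c_{ij}=c_{ji}$ by (2). Consequently
$$\dot S=R\sum_j\Big(\mathbf h_j-\sum_ic_{ji}\mathbf h_i\Big)^T\dot{\mathbf v}_j=0 .$$
Convexity now gives $S\ge mR$ for every cyclic set, and (5) proves part 2.

Proof of part 3: Suppose that $\operatorname{cm}_k(D)=1/R$. Then $S=mR$, and equality in (5) gives
$$\mathbf x_i=(-1)^kR\,\mathbf v_i\qquad\text{for all } i. \tag{6}$$
Moreover, $S$ is constant on the segment joining the parameters of $D$ and $H_{n,k}$. Its second derivative along this segment vanishes, so each of its exponential terms is constant there. Hence the two sets have the same coefficients $c_{ij}$. In other words, all translates of $P$ are linear relations for $D$.

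These translates span $N$ provided that all $2k-1$ Fourier coefficients of $P$ with $|g|<k$ are nonzero. Up to a common nonzero factor, they are the coefficients of the palindromic polynomial $Q(X)=\prod_{0<|l|<k}(1-\omega^lX)$. The Gaussian binomial theorem gives
$$(1-X)Q(X)=\sum_{j=0}^{2k-1}(-1)^jb_jX^j,\qquad b_0=1,\quad \frac{b_j}{b_{j-1}}=\frac{\sin(\pi(2k-j)/m)}{\sin(\pi j/m)} .$$
For $1\le j<k$ we have $j<2k-j<m-j$, so $b_j>b_{j-1}$. The coefficient $\sum_{j\le r}(-1)^jb_j$ of $X^r$ in $Q$ is therefore nonzero for $r<k$. The remaining coefficients are nonzero by symmetry.

It follows that $D$ and $H_{n,k}$ have the same relations, so $\mathbf v_i=\mathbf T\mathbf h_i$ for an invertible matrix $\mathbf T$. By (3), $\mathbf x_i=(-1)^kR\,\mathbf T^{-T}\mathbf h_i$. Comparison with (6) gives $\mathbf T^{-T}=\mathbf T$, so $\mathbf T$ is orthogonal. $\square$

For $k=2$ the restriction to cyclic sets can be removed.

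**Theorem 2** *Let $n\ge2$ and $m=n+3$. Every family $D$ of $m$ unit vectors in $\mathbb R^n$ satisfies*
$$\operatorname{cm}_2(D)\le\left(1+\frac{m\cos(2\pi/m)}{1-\cos(2\pi/m)}\right)^{-1}.$$
*Equality holds exactly for $H_{n,2}$, up to an orthogonal map and renumbering.*

*Proof* We may assume that $\operatorname{cm}_2(D)>0$, and we use Gale duality as in [11]. Let the rows of the $3\times m$ matrix $(\mathbf a_1,\dots,\mathbf a_m)$ span the relations of $D$.

For each $i$, the vectors other than $\mathbf v_i$ span positively, so they satisfy a relation with positive coefficients. This gives a linear functional that vanishes at $\mathbf a_i$ and is positive at all other $\mathbf a_j$. The sum $\ell$ of these functionals is positive at every $\mathbf a_j$. The points $\mathbf a_j/\ell(\mathbf a_j)$ are therefore the $m$ distinct vertices of a convex polygon.

Number the vectors along the boundary of this polygon. Then all $3\times3$ minors of $(\mathbf a_j)$ are nonzero and have the same sign. The minors of a matrix and of its kernel satisfy
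$$\det(\mathbf v_j)_{j\in I}=\lambda\,(-1)^{\sum_{j\in I}j}\det(\mathbf a_j)_{j\notin I}$$
with a fixed $\lambda\ne0$. Hence $D$ is cyclic, and Theorem 1 applies. Finally,
$$R_{n,2}=1+\sum_{f=0}^{m-1}P(f)=1+\frac m{2\sin^2(\pi/m)}-m,$$
which gives the stated value. $\square$

For $n=2$ the optimum is the regular pentagon. For $n=3$ it is the triangular prism with square sides, whose 2-cosine measure is $1/7$.

The next bound applies to all minimal sets, cyclic or not.

**Proposition 1** *Every minimal positive $k$-spanning set $D$ satisfies*
$$\operatorname{cm}_k(D)\le\min\left\{\frac1n,\ \sin\frac{\pi}{4k+2}\right\}.$$

*Proof* Take a nontrivial nonnegative relation with minimal support. Any $n$ vectors of $D$ are independent, so its support is a positive basis of $n+1$ vectors. By [12, Theorem 1] and Lemma 1 with $k=1$, some $n$ of these vectors have $\|\mathbf x_I\|\ge n$. Lemma 1 applied to $D$ gives the first bound.

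Next, project onto the plane orthogonal to $n-2$ of the vectors. Two of the other $2k+1$ projections span lines at an angle of at most $\pi/(2k+1)$. Let $\mathbf u$ be a unit vector in this plane, perpendicular to the bisector of that angle. Then $|\mathbf u^T\mathbf v_j|\le\sin(\pi/(4k+2))$ for $n$ indices. Only $2k-1$ indices remain, so $\mathbf u$ or $-\mathbf u$ gives the second bound. $\square$

An arbitrarily small relative increase in size removes this loss.

**Theorem 3** *For every $0<\varepsilon\le1$ there is $c(\varepsilon)>0$ with the following property. For all $n\ge2$ and $k\ge1$, there is a family $D$ of unit vectors in $\mathbb R^n$ with*
$$|D|\le(1+\varepsilon)(n+2k-1),\qquad \operatorname{cm}_k(D)\ge\frac{c(\varepsilon)}{\sqrt n}.$$

We start from Gaussian vectors, few of which are nearly orthogonal to any one direction. This is the erasure robustness studied by Wang [15]. We then apply Gale's alternating construction within blocks of bounded length, which balances the signs.

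*Proof* Define $\theta>0$ by $(1-4\theta)^{-1}=1+\varepsilon/2$. Choose $0<\eta<1/2$ with $48(2\eta)^\theta\le\sqrt\theta/4$, and put
$$L=\lceil1/\theta\rceil,\qquad M=\sqrt{32L/\theta},\qquad\delta=\frac{\eta}{2^{L+1}LM},\qquad b=\frac{\eta\,\delta^L}2 .$$
These constants depend only on $\varepsilon$.

Let $m$ be the least multiple of $L$ with $(1-4\theta)m\ge n+2k$. Then $m\le(1+\varepsilon)(n+2k-1)$ except for finitely many pairs $(n,k)$. For those pairs we use $H_{n,k}$ and decrease $c(\varepsilon)$ if necessary.

*Step 1.* There are $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^n$ such that every unit vector $\mathbf u$ satisfies
$$\sum_j(\mathbf g_j^T\mathbf u)^2\le16m,\qquad |\{j:|\mathbf g_j^T\mathbf u|<\eta\}|\le n+2\theta m. \tag{7}$$

Take independent standard Gaussian vectors. The matrix they form has expected operator norm at most $\sqrt m+\sqrt n\le2\sqrt m$ [5]. The first inequality in (7) thus holds for all $\mathbf u$ with probability at least $1/2$.

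Put $\rho=\eta\sqrt\theta/4$ and fix a $\rho$-net of the sphere with at most $(3/\rho)^n$ points. The probability that some net point $\mathbf u_0$ has $|\mathbf g_j^T\mathbf u_0|<2\eta$ for at least $n+\theta m$ indices is at most
$$(3/\rho)^n\,2^m(2\eta)^{n+\theta m}\le\big(48(2\eta)^\theta/\sqrt\theta\big)^m\le1/4 .$$
Fix vectors for which the first inequality in (7) holds and no such net point exists. If $\|\mathbf u-\mathbf u_0\|\le\rho$, then $|\mathbf g_j^T(\mathbf u-\mathbf u_0)|>\eta$ for at most $16m\rho^2/\eta^2=\theta m$ indices. This proves (7).

*Step 2.* Split the vectors into blocks of length $L$. Replace each block, renumbered as $\mathbf g_0,\dots,\mathbf g_{L-1}$, by
$$\mathbf d_j=(-1)^j\sum_{s=0}^{L-1}(\delta j)^s\mathbf g_s,\qquad j=1,\dots,L .$$
Let $D$ consist of all these vectors after normalization. A zero vector may be replaced by any unit vector.

Fix a unit vector $\mathbf u$. Call a block *good* if all its members satisfy $|\mathbf g_s^T\mathbf u|\le M$ and $\|\mathbf g_s\|\le M\sqrt n$. Summing (7) over an orthonormal basis gives $\sum_j\|\mathbf g_j\|^2\le16mn$. Hence at most $32m/M^2=\theta m/L$ blocks are not good. In a good block, $\|\mathbf d_j\|\le2M\sqrt n$.

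*Step 3.* In a good block, let $r$ be the first index with $|\mathbf g_r^T\mathbf u|\ge\eta$, and put $r=L$ if there is none. We claim that
$$T=\{j:\mathbf u^T\mathbf d_j\ge b/L\}\quad\text{satisfies}\quad2|T|\ge L-r-1. \tag{8}$$

We may assume that $r<L$. Put $p(\tau)=\sum_s(\delta\tau)^s\,\mathbf g_s^T\mathbf u$, so that $\mathbf u^T\mathbf d_j=(-1)^jp(j)$. For $0\le\tau\le L$,
$$\frac{|p^{(r)}(\tau)|}{r!}\ge\delta^r\big(\eta-2^LM\delta L\big)\ge b .$$
All divided differences of $p$ of order $r$ on this interval therefore have the same sign and modulus at least $b$.

Deleting a term and its successor, if it has one, from a sequence of alternating parity leaves such a sequence. Thus $\{1,\dots,L\}\setminus T$ contains an increasing sequence of alternating parity with at least $L-2|T|$ terms. If (8) fails, we can choose such terms $j_0<\dots<j_{r+1}$.

The weights in a divided difference at integer nodes alternate in sign and have modulus at most one, and the last weight is positive. Since $(-1)^{j}p(j)<b/L$ outside $T$, we obtain
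$$(-1)^{j_r}p[j_0,\dots,j_r]<b,\qquad(-1)^{j_{r+1}}p[j_1,\dots,j_{r+1}]<b .$$
The two prefactors have opposite signs, so one of the left sides is at least $b$. This contradiction proves (8).

*Step 4.* By (7), the numbers $r$ of the good blocks have sum at most $n+2\theta m$. Summing (8) over these blocks gives
$$2\sum|T|\ge(m-\theta m)-(n+2\theta m)-\frac mL\ge(1-4\theta)m-n\ge2k .$$
So at least $k$ members of $D$ have cosine at least $b/(2LM\sqrt n)$ with $\mathbf u$. $\square$

The complexity bounds for direct search involve the ratio $|D|/\operatorname{cm}_1(D)^2$ [2]. Its counterpart for general $k$ reaches its optimal order at nearly minimal size.

**Corollary 1** *There is an absolute constant $c_0>0$ such that every positive $k$-spanning set for $\mathbb R^n$ satisfies*
$$|D|/\operatorname{cm}_k(D)^2\ge c_0\,n(n+k).$$
*The sets in Theorem 3 attain this bound up to a factor depending only on $\varepsilon$. In particular, the order $1/\sqrt n$ in Theorem 3 cannot be improved.*

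*Proof* Every unit vector $\mathbf u$ satisfies $k\operatorname{cm}_k(D)^2\le\sum_j(\mathbf u^T\mathbf v_j)^2$. Averaging over an orthonormal basis gives $|D|/\operatorname{cm}_k(D)^2\ge kn$. By [2], $|D|/\operatorname{cm}_1(D)^2$ is at least an absolute constant times $n^2$, and $\operatorname{cm}_k(D)\le\operatorname{cm}_1(D)$. These two bounds give the inequality. The other claims follow from Theorem 3. $\square$

## 4 Discussion

The problem at the minimal size is now settled for $k=1$ by [12] and for $k=2$ by Theorem 2. For $k\ge3$ it is settled here only among cyclic sets. Other minimal sets exist, since they are Gale duals of neighborly polytopes and not all of these are cyclic. Lemma 3 does not apply to them, and Proposition 1 is the only bound specific to minimal sets that is proved here for them.

The gap is large. For fixed $k$ and $n\to\infty$, the definition of $R_{n,k}$ gives
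$$R_{n,k}\sim\binom{2k-2}{k-1}\frac{n^{2k-1}}{(2\pi)^{2k-2}\,((k-1)!)^2}.$$
It is natural to ask whether $H_{n,k}$ is optimal among all minimal sets.

The constant in Theorem 3 has not been optimized and is too small for practical use. Its best dependence on $\varepsilon$ remains to be found, as does a deterministic construction.
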